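# The Price of Honesty in Moment Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moment forest uses one part of the sample to decide which observations share a parameter, and the other part to estimate it. Nekipelov, Novosad, and Ryan (2019) report that averaging over splits lets the forest match an oracle that knows the groups. We determine how far apart the groups must be for this to be possible under the best splitting rule.

Our setting is a normal means model with one categorical covariate. Each group contains of order $G$ levels, each level has many more than $(\log G)^2$ observations, and a growing number of independent trees split on level means. We measure squared separation in multiples of the amount that every estimator needs. With half splits and equal weights, the threshold is $2$ for $G^{o(1)}$ trees, falls to $3/2$ at $G^{1/4}$ trees, and goes no lower. With inverse-variance weights it is $5/4$ for $G^{o(1)}$ trees and falls to $1$ at $G^{1/9}$ trees. No other weights computed from a tree's own structure sample do better. We obtain both curves exactly. The lower bounds hold for every split fraction. They are attained for every fraction under equal weights, and under inverse-variance weights whenever at least half the sample is used for structure.

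Keywords: Honest Trees; Heterogeneous Parameters; Sample Splitting; Sharp Thresholds

## 1 Introduction

Empirical work often involves a categorical variable with many levels, such as a market, an occupation, or an experimental site. Estimating one parameter per level is imprecise, and pooling all levels hides the heterogeneity of interest. Nekipelov, Novosad, and Ryan (2019), henceforth NNR, let the data decide what to pool. Each of their trees is *honest*: it forms groups on a structure sample and estimates the group parameters on a separate estimation sample. The forest averages over many such divisions.

One tree loses information twice, since neither step sees all the data. NNR argue from their simulations (their Section 4.1) that the forest recovers the loss and is eventually as accurate as the oracle. Once every tree finds the right groups, this is easy to understand, because each observation enters many estimation samples. It is less clear that averaging can recover the information lost in *finding* the groups.

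Informally, our question is the following. Levels fall into unknown groups of about $G$ levels each. In units of the standard error of one level's mean, the group parameters satisfy

$$|\mu_k-\mu_{k'}|^2\ge 8c\log G .$$

How large must $c$ be for an honest forest to attain the oracle's mean squared error? Every estimator needs $c\ge1$. For given parameter values, $c$ is proportional to the sample size, so any excess over one measures the additional data that honesty costs.

Suppose that each tree uses a fraction $\pi$ of the sample for structure, and put $s^2=(1-\pi)/\pi$. Let the forest have $G^{\beta+o(1)}$ trees. We make two contributions, both for the normal model and the class of forests defined in Section 3.1.

First, the threshold for equally weighted forests is exactly

$$c_E(\beta)=\max\{(1-\beta)(1+s^2),\ 1+s^2/2\}. \tag{1.1}$$

Below it, every splitting rule misses the oracle's risk by a power of $G$. Above it, an explicit rule attains that risk, including the constant. Averaging therefore removes at most half of the excess $s^2$.

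Second, inverse-variance weighting, which NNR propose as a way to improve precision, can remove the other half. Put $\beta^*=s^2/(8+s^2)$ and

$$c_W(\beta)=\begin{cases}\Big(\sqrt{(1+\beta)(1+s^2/4)}-s\sqrt\beta/2\Big)^2,&0\le\beta\le \dfrac{s^2}{16+3s^2},\\[2mm] (1-\beta)(1+s^2/8),&\dfrac{s^2}{16+3s^2}\le\beta\le\beta^*,\\[2mm] 1,&\beta\ge\beta^*.\end{cases} \tag{1.2}$$

Below $c_W(\beta)$ every forest misses by a power of $G$, however each tree computes its partition and weights from its structure-sample means. Above it, inverse-variance weights attain the oracle's risk with an explicit rule. We prove attainment for all $\beta$ when $\pi\ge1/2$, and for $\beta=0$ and $\beta\ge\beta^*$ when $1/5<\pi<1/2$.

Section 2 explains the mechanism, presents the splitting rule, and discusses earlier work. Section 3 contains the statements and proofs. Section 4 concludes.

## 2 A High-Level Overview and Examples

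Let $Y_j$ be the full-sample mean of level $j$, scaled to have variance one. A tree sees the structure-sample mean $A_j$, which equals $Y_j$ plus splitting noise of variance $s^2$. The oracle's risk per level is of order $1/G$, so even very rare misplacements matter.

A single tree misplaces a level at a rate governed by the variance $1+s^2$. In a large, equally weighted forest, the squared error is essentially the probability that two trees both misplace it. The average of their two means has variance $1+s^2/2$, which explains (1.1).

Under inverse-variance weights, a tree's influence on a level is proportional to the size of that level's leaf. The tree can then express doubt by putting the level in a small leaf. A level near the boundary between two groups is decided by the few trees that happen to be confident, and those trees mostly fall on the same side as $Y_j$. The forest thus recovers the full-sample classification, although no tree has seen the full sample. Confident trees are rare, so many trees are needed.

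Algorithm 1 implements this idea. Any partition of the levels can be reached by binary splits on subsets, so its output is a tree in the sense of NNR.

> **Algorithm 1: A splitting rule with graded leaves**
>
> *Input:* structure means $A_1,\dots,A_J$, a scale $\lambda$, numbers $0\le t\le T<d$, and a small $\eta>0$.
>
> 1. Call $A_j$ *central* if at least $G/\log G$ of the means lie within distance one of it. Choose a maximal set of central means that are at least $d\lambda$ apart. These are the *centers*.
> 2. Attach each level to its nearest center $\hat\mu$. Its *margin* is $d+(2s+1)\eta-|A_j-\hat\mu|/\lambda$.
> 3. Make each level with margin below $t$ a leaf by itself. For each center, the levels with margin at least $T$ form its *core*. Cut $[t,T)$ into equal intervals of length at most $\eta$. The center's levels with margin in the interval that starts at $a$ form its *band* $a$.
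> 4. Move uniformly chosen levels from the core into the bands until band $a$ has $\lceil Ge^{-\lambda^2(T-a)}\rceil$ members. The cores and bands are leaves.
>
> If a step cannot be carried out, make every level a leaf by itself.

Honest estimation for heterogeneous effects was developed by Athey and Imbens (2016) and Wager and Athey (2018). The closest antecedent of our equal-weight calculation is Bühlmann and Yu (2002), who show how subsampling smooths a given threshold rule. We optimize over all rules, in the large-deviation regime that determines oracle efficiency. Weighting by leaf size appears in the kernel forests of Scornet (2016b).

The benchmark $c=1$ is the known threshold for exact recovery of Gaussian clusters (Lu and Zhou, 2016; Ndaoud, 2022), and we claim no novelty for it. Bonhomme and Manresa (2015) and Stokell, Shah, and Tibshirani (2021) give sufficient conditions for oracle behavior of grouping estimators that do not split the sample.

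Other lower bounds concern single honest trees (Tan, Agarwal, and Yu, 2022) or greedy splitting (Cattaneo, Klusowski, and Tian, 2022). Recent positive results establish consistency (Bladt and Lemvig, 2026), minimax rates (Bettinger and Portier, 2026), or normal limits for averages over splits when the first stage converges (Fava, 2025). We know of no earlier sharp threshold for honest forests, or for the number of trees they need, that holds over all splitting rules.

### 2.1 Examples

Consider an experiment run in many cells, with normal errors, as in NNR's simulations. With equally many treated-control pairs in each cell, the within-pair differences follow our model. NNR use half splits in their main description and a 25/75 split in their application. All the following values are sharp.

| Structure fraction | Weights | Threshold with $G^{o(1)}$ trees | Lowest threshold | Trees needed to reach it |
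|---|---|---|---|---|
| $1/2$ | equal | $2$ | $3/2$ | $G^{1/4}$ |
| $1/2$ | inverse variance | $5/4$ | $1$ | $G^{1/9}$ |
| $1/4$ | equal | $4$ | $5/2$ | $G^{3/8}$ |
| $1/4$ | inverse variance | $7/4$ | $1$ | $G^{3/11}$ |

In both designs, a weighted forest whose size grows arbitrarily slowly has a lower threshold than every equally weighted forest.

## 3 Econometric Theory

We proceed in four steps. We first define the model and record the properties of random splits. We then prove the two lower bounds. Next we analyze a single tree grown by Algorithm 1. Finally we show that forests of these trees attain the bounds.

### 3.1 Setup: grouped levels and honest forests

The moment function is $\rho(X;\theta)=X-\theta$. Limits are taken as $G\to\infty$.

**ASSUMPTION 1.** *Each of $J$ levels has $m$ observations, where $m/(\log G)^2\to\infty$. The observations are independent, and those at level $j$ are $N(\theta_j,m)$. The vector $\theta$ takes $K\le G^\kappa$ distinct values $\mu_1,\dots,\mu_K$, for a fixed $\kappa>0$. The value $\mu_k$ is shared by $G_k\in[G/2,2G]$ levels. Distinct values differ by at least $2\delta$, where $\delta=\sqrt{2c\log G}$.*

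The variance $m$ is a choice of units. It makes the level mean $Y_j$ a $N(\theta_j,1)$ variable.

**ASSUMPTION 2.** *The fraction $\pi\in(0,1)$ is fixed and $\pi m$ is an integer. There are $B\to\infty$ trees, with $\log B/\log G\to\beta\in[0,\infty)$.*

1. *Independently across trees and levels, tree $b$ draws $\pi m$ observations of level $j$ without replacement. Their mean is $A_j^b$, and the mean of the rest is $V_j^b$.*
2. *A measurable rule, common to all trees, maps the vector $A^b$ and an independent random seed to a partition of the levels and to weights $w_j^b>0$.*
3. *The tree's estimate $\hat\theta_j^b$ is the average of $V^b_l$ over the leaf containing $j$. The forest's estimate is $\hat\theta_j=\sum_bw_j^b\hat\theta_j^b/\sum_bw_j^b$.*

Equal weights are $w_j^b=1$. Inverse-variance weights set $w_j^b$ equal to the size of the leaf. Sampling is without replacement, as in NNR's theoretical section.

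The oracle estimates $\mu_k$ by the group average $\bar Y_k$ and has total risk $K$. Define

$$\mathcal R=\sup\ \frac1K\sum_{j=1}^JE(\hat\theta_j-\theta_j)^2,$$

where the supremum is over all $J$ and $\theta$ allowed by Assumption 1. An estimator is *efficient* if $\mathcal R\to1$. It *fails* if $\mathcal R\ge G^\epsilon$ for some $\epsilon>0$ and all large $G$.

Throughout, $\epsilon$ is a positive constant that may change from line to line, and $\lesssim$ hides a constant times a power of $\log G$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(G^{-C})$ for every $C$, uniformly in $\theta$. We write $\bar\Phi$ for the standard normal upper tail.

Define $\xi_j^b$ by

$$A_j^b=Y_j+s\xi_j^b,\qquad V_j^b=Y_j-\xi_j^b/s .$$

The $\xi_j^b$ are standard normal and jointly independent of $Y$. They have mean zero given the data. Within one tree, $A^b$ and $V^b$ are independent, with coordinate variances $1/\pi=1+s^2$ and $1/(1-\pi)$. Given the data, the trees are i.i.d.

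**LEMMA 1.** *Let $\xi,\xi'$ be the values of $\xi_j^b$ in two different trees.*

*(a) For fixed $C$, uniformly over measurable $f:\mathbb R\to[0,1]$,*
$$E f(\xi)f(\xi')\le(1+o(1))\max\{Ef(\xi),G^{-C}\}^2 .$$

*(b) Let $\lambda^2$ be a fixed positive multiple of $\log G$. Then w.o.p., uniformly over $x$ in a compact subset of $(0,\infty)$,*
$$P(\pm\xi\ge x\lambda\mid\text{data})=e^{-\lambda^2(x^2/2+o(1))}.$$

*Proof:* (a) Given the two subsamples $S,S'$, the pair $(\xi,\xi')$ is bivariate normal with correlation $\Gamma=(|S\cap S'|/m-\pi^2)/(\pi(1-\pi))$. Gaussian hypercontractivity (Nelson, 1973) bounds the conditional expectation of $f(\xi)f(\xi')$ by

$$\|f\|_{1+|\Gamma|}^2\le(Ef)^{2/(1+|\Gamma|)}\le\max\{Ef,G^{-C}\}^2G^{2C|\Gamma|}.$$

Hoeffding's (1963) inequality for sampling without replacement gives $P(|\Gamma|>x)\le2e^{-\epsilon mx^2}$. Since $m/(\log G)^2\to\infty$, we have $EG^{2C|\Gamma|}\to1$.

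(b) Let $e_1,\dots,e_m$ be the level's residuals divided by $\sqrt m$. Put $\sigma^2=m^{-1}\sum e_i^2$, $\beta_3=m^{-1}\sum|e_i/\sigma|^3$, and $\omega^2=m\pi(1-\pi)$. Then $\xi=\sum_{i\in S}e_i/\omega$. Theorem 1.1 of Hu, Robinson, and Wang (2007) gives an absolute constant $C_0$ such that

$$\left|\log\frac{P(\xi\ge z\sigma\mid\text{data})}{\bar\Phi(z)}\right|\le\frac{C_0(1+z)^3\beta_3}{\omega}\qquad\text{for }0\le z\le\frac{\omega\sigma}{C_0\max|e_i|}.$$

Let $\iota=((\log G)^2/m)^{1/8}\to0$. Normal and chi-square tail bounds give $\max|e_i|\le\iota\sqrt{m/\log G}$ and $|\sigma-1|\le\iota$ w.o.p. The range above then includes every $z=O(\lambda)$. Since $\beta_3\le\max|e_i|/\sigma$, the error is $O(\iota\lambda^2)$. The same argument applies to $-\xi$. Q.E.D.

### 3.2 Lower bounds for all splitting rules

Two groups suffice for the lower bounds. Take $J=2G$ and draw the $\theta_j$ independently and uniformly from $\{-\delta,\delta\}$. Assumption 1 holds except with probability $2e^{-G/4}$. The exception contributes $o(1)$ to the risk, because a forest's estimates are bounded by $\max_{b,l}|V_l^b|$ and a general estimator can be truncated to $[-\delta,\delta]$. Hence an estimator fails if its Bayes risk at each level is at least $G^{-1+\epsilon}$.

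This gives the benchmark at once. Since $(x-\delta)^2+(x+\delta)^2\ge1$ for large $G$, the Bayes risk at a level is at least half the overlap of the two densities of $Y_j$. That quantity is $\bar\Phi(\delta)=G^{-c+o(1)}$, so every estimator fails when $c<1$.

For forests, the difficulty is that estimation noise might offset the bias from misplaced levels. With equal weights we exclude this by correlating the error with a monotone function of $Y_j$.

**THEOREM 1.** *Under Assumptions 1 and 2, every equally weighted forest fails if $c<c_E(\beta)$.*

*Proof:* Fix $j$, and let $N$ be the size of its leaf in a given tree.

*The bound $(1-\beta)(1+s^2)$.* Condition on one tree's structure means, its seed, and the other levels' parameters. The biases of its estimate under $\theta_j=\delta$ and $\theta_j=-\delta$ differ by $2\delta(1-1/N)$. Its variance is at least $N^{-2}$. The two conditional mean squared errors therefore sum to at least $2\delta^2(1-1/N)^2+2N^{-2}\ge1$. Integrating against the smaller of the two densities of $A_j$ shows that the tree's Bayes risk is at least $\bar\Phi(\delta\sqrt\pi)$.

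The trees are i.i.d. given the data, so cross terms in the forest's squared error have nonnegative expectation (compare Scornet, 2016a). The forest's Bayes risk is thus at least $\bar\Phi(\delta\sqrt\pi)/B=G^{-c\pi-\beta+o(1)}$.

*The bound $1+s^2/2$.* Given $A_j=a$, let $q(a)$ be the expectation of $1/N$. Let $p_\pm(a)$ be the expected share of the leaf made up of other levels with parameter $\pm\delta$. These functions do not depend on $\theta_j$, and $p_++p_-+q=1$.

Put $y_0=\delta s^2/(2+s^2)$ and $\varphi(y)=\min\{2,(y_0+2-y)_+\}$. Suppose that $\theta_j=\delta$. The estimation noise of the other levels has mean zero given the partition and $Y_j$. Also $Y_j=\pi A_j+(1-\pi)V_j$, so Stein's identity gives

$$E[(V_j-\delta)\varphi(Y_j)\mid A_j]=E[\varphi'(Y_j)\mid A_j].$$

For each tree, and hence for their average,

$$E[(\delta-\hat\theta_j)\varphi(Y_j)]=E[2\delta p_-(A_j)\varphi(Y_j)+q(A_j)|\varphi'(Y_j)|].$$

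Both terms on the right are nonnegative. Restrict the expectation to $Y_j\in[y_0,y_0+1]$ and $|A_j|\le1$. This bounds it below by

$$e^{-(\delta-y_0)^2/2-y_0^2/(2s^2)-O(\delta)}\int_{-1}^1(1-p_+(a))\,da .$$

The reflected argument under $\theta_j=-\delta$ gives the same expression with $p_-$ in place of $p_+$. One of the two integrals is at least one. Since $E\varphi(Y_j)^2\le e^{-(\delta-y_0)^2/2+O(\delta)}$, the Cauchy–Schwarz inequality bounds the Bayes risk below by

$$e^{-(\delta-y_0)^2/2-y_0^2/s^2-O(\delta)}=G^{-c/(1+s^2/2)+o(1)}.$$

Q.E.D.

With unequal weights, the normalization ties the trees together. The next lemma shows that their individual errors still cannot cancel. Its Laplace-transform argument is standard for self-normalized sums (see Fuchs, Joffe, and Teugels, 2002).

**LEMMA 2.** *Let $(w_b,X_b)$, $b\le B$, be i.i.d., with $w_b>0$ and $X_b$ bounded. With $W=\sum_b w_b$,*
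$$E\Big(\sum_bw_bX_b/W\Big)^2\ge B\,E(w_1X_1/W)^2 .$$

*Proof:* Since $W^{-2}=\int_0^\infty ue^{-uW}du$, each cross term equals

$$\int_0^\infty u\,\big(E[w_1X_1e^{-uw_1}]\big)^2\big(Ee^{-uw_1}\big)^{B-2}\,du\ \ge0 .$$

Q.E.D.

It is convenient to parametrize (1.2). For $0\le\gamma\le\gamma^*=s^2+s^4/8$, set

$$h=\min\{s\sqrt{2\gamma},s^2\},\qquad y^*=s^2-\frac h2,\qquad d=4+y^*,\qquad\Lambda=8+2s^2+\gamma-\frac{h^2}{s^2}. \tag{3.1}$$

Thus $\Lambda=8+2s^2-\gamma$ for $\gamma\le s^2/2$, and $\Lambda=8+s^2+\gamma$ otherwise. The ratio $\gamma/\Lambda$ increases continuously from $0$ to $\beta^*$, and substitution gives

$$c_W(\gamma/\Lambda)=d^2/(2\Lambda)\ge1 . \tag{3.2}$$

**THEOREM 2.** *Under Assumptions 1 and 2, every forest fails if $c<c_W(\beta)$, whatever its splitting rule and weights.*

*Proof:* For $\beta\ge\beta^*$ this is the benchmark. Otherwise choose $\gamma$ with $\gamma/\Lambda=\beta$, and put $\lambda^2=(\log G)/\Lambda$. Then $B=e^{\lambda^2(\gamma+o(1))}$, and $\delta=d_1\lambda$ with $d_1<d$.

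Raising $c$ shrinks the parameter space, so we may take $d_1$ close to $d$. Since $y^*/d\le s^2/(4+s^2)<1-\pi$, we may assume that

$$y^*<(1-\pi)d_1. \tag{3.3}$$

Fix $j$ and a small $\eta>0$, and condition on the data of the other levels. On an event of probability tending to one, these data are such that $\max_{b,\,l\ne j}|V_l^b|\le\log G$ with conditional probability tending to one. We work on that event.

Write $E_y$ for expectation given also $Y_j=y$, and put $R_\pm(y)=E_y(\hat\theta_j\mp\delta)^2$. With $\phi$ the standard normal density, the conditional Bayes risk is

$$\tfrac12\int\phi(y-\delta)\,[R_+(y)+R_-(-y)]\,dy .$$

We show that, uniformly for $y\in[y^*\lambda,y^*\lambda+1]$ and large $G$,

$$R_+(y)+R_-(-y)\ge e^{-\lambda^2(\Lambda-8+O(\eta))}. \tag{3.4}$$

Because $(d_1-y^*)^2/2<8$, this gives a Bayes risk of at least $G^{-1+\epsilon}$ for small $\eta$. In proving (3.4) we may assume that its left side is at most one.

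Let $\zeta$ collect a tree's seed and its splits of the other levels. Its weight is a function $w(A_j,\zeta)$. Its estimate is a function $H(Y_j,A_j,\zeta)$. Since $V_j=(Y_j-\pi A_j)/(1-\pi)$, the function $H$ is affine in its first argument, with slope between $0$ and $1/(1-\pi)$.

Let $M_\pm$ be a median of the total weight $W$ given $Y_j=\pm y$. Assume that $M_-\le M_+=:M$. The other case follows by reversing all signs.

*Step 1: at $y$, trees with high estimates carry weight.* Given $Y_j=y$, the following hold together with probability at least $1/4$:

- $W\ge M$;
- $\hat\theta_j\ge\delta-\eta\lambda$;
- every tree's estimate is at most $\log G$;
- every $A_j^b$ is at most $\bar a=y+s(\sqrt{2\gamma}+\eta)\lambda$.

Indeed, the first has probability at least $1/2$. The others have probability tending to one, by Chebyshev's inequality and union bounds.

On this event, trees with estimates of at least $\delta-2\eta\lambda$ hold a share of the weight of at least $\eta\lambda/\log G\ge1/\log G$. Define

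$$v(a,\zeta)=\min\{w(a,\zeta)/M,1\}\,\mathbf 1\{H(y,a,\zeta)\ge\delta-2\eta\lambda,\ a\le\bar a\}.$$

The values of $v$ across trees then sum to at least $1/\log G$. Hence $E_yv\ge1/(4B\log G)$.

*Step 2: such trees also occur at $-y$.* The likelihood ratio of $(A_j,\zeta)$ between $y$ and $-y$ is $e^{2yA_j/s^2}$. By Cauchy–Schwarz,

$$(E_yv)^2\le E_{-y}v^2\cdot E_y\big[e^{2yA_j/s^2};A_j\le\bar a\big].$$

The concave function $x\mapsto2y^*(y^*+x)/s^2-x^2/(2s^2)$ has its maximum over $x\le s\sqrt{2\gamma}$ at $x=h$. Its value there is $2s^2-h^2/s^2$. Writing $A_j=y+\lambda x$ in the last Gaussian integral therefore gives

$$B\,E_{-y}v^2\ge e^{-\lambda^2(\gamma+2s^2-h^2/s^2+O(\eta))}=e^{-\lambda^2(\Lambda-8+O(\eta))}. \tag{3.5}$$

*Step 3: at $-y$, they cause error.* If $v>0$, then by (3.3), for small $\eta$,

$$H(-y,a,\zeta)\ge\delta-2\eta\lambda-2y/(1-\pi)\ge-\delta+1 .$$

Apply Lemma 2 given the data, and use $w/(w+M)\ge v/2$. This yields

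$$R_-(-y)\ge\frac B4\,E_{-y}[ZQ],\qquad Z=E[v^2\mid\text{data}],\quad Q=P(W-w_j^1\le M\mid\text{data}).$$

Here $0\le Q\le1$, and $E_{-y}Q\ge1/2$ because $M\ge M_-$. By (3.5), $E_{-y}Z$ exceeds a fixed negative power of $G$. Apply Lemma 1(a) to $f(\xi)=E_\zeta v(-y+s\xi,\zeta)^2$. It shows that the standard deviation of $Z$ is $o(E_{-y}Z)$. Thus $E_{-y}[ZQ]\ge\frac14E_{-y}v^2$ for large $G$, and (3.5) gives (3.4). Q.E.D.

### 3.3 A single tree with graded leaves

Run Algorithm 1 with $\lambda^2=(\log G)/\ell$, where the constants $\ell$ and $0\le t\le T<d$ satisfy

$$d^2<2c\ell,\qquad T-t<\ell,\qquad\pi(d+t)^2>\ell+T-t,\qquad\frac\pi2(d-a)^2>T-a\ \text{ for }a\in[t,T]. \tag{3.6}$$

For a level $j$ in group $k$, let $N$ be the size of its leaf. Put $x=|A_j-\theta_j|/\lambda$ and $r=\hat\theta_j^b-\bar V_k$, where $\bar V_k$ averages the estimation means over the true group. Define

$$g(x)=\mathbf 1\{x\ge d+t\}\,e^{-\lambda^2(T+d-x)_+}.$$

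**LEMMA 3.** *Under (3.6) and for small $\eta$, the tree is w.o.p. regular, in the following sense. There is exactly one center for each group, within $\eta\lambda$ of its value. All steps can be carried out, and all leaves have at most $3G$ members. Every level is of one of three types:*

- *Core: its leaf is the core of its own group's center. Then $|N-G_k|\le G^{1-\epsilon}$ and $|r|\le G^{-1/2-\epsilon}$.*
- *Small: its leaf is a singleton or a band of its own group's center. Then $|r|\lesssim N^{-1/2}$.*
- *Foreign: its leaf belongs to another center. Then $|r|\lesssim1$ and $N\le3G\,g(x)$.*

*In a regular tree, a level with $x\le d-a+2s\eta$ for some $a\ge t$ is attached to its own center with margin at least $a$. Given the data and the splits, the probability that the tree is regular and that a given level is moved is at most $G^{-\epsilon}$. In particular, each level is of core type with probability at least $1-G^{-\epsilon}$.*

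*Proof:* Take $\eta$ so small that $\delta\ge(d+(2s+2)\eta)\lambda$. Normal and binomial tail bounds give the following w.o.p.:

- All $|A_l-\theta_l|$ and $|V_l-\theta_l|$ are at most $\log G$.
- Each group has at least $\epsilon G$ structure means within $1/2$ of its value.
- For each of finitely many fixed $u>0$, the number of levels in a group with $|A_l-\theta_l|\ge u\lambda$ is

$$\lesssim1+Ge^{-\pi\lambda^2u^2/2}. \tag{3.7}$$

An interval of length $O(\lambda)$ contains means from only $O(\log G)$ groups. So (3.7) also bounds the number of such levels with $A_l$ in any one such interval.

The means within $1/2$ of a group's value are central. By (3.7) with $u=\eta/2$, a mean farther than $\eta\lambda$ from every value is not central. This proves the statement about centers.

The triangle inequality now gives the statement about margins. It also shows that a level attached to another group's center has margin at most $x-d$.

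Before Step 4, every member of band $a$ deviates from its parameter by at least $(d-a-\eta)\lambda$. By (3.7) and the second and fourth conditions in (3.6), the band is below its target size. The targets for one center sum to at most $G^{1-\epsilon}$. All but $G^{1-\epsilon}$ levels of a group start in its core. Hence Step 4 is feasible, and it moves a given level with probability at most $G^{-\epsilon}$.

After Step 4, each member of band $a$ that comes from another group deviates by at least $(d+a)\lambda$. By (3.7) and the third condition in (3.6), a band of size $N$ has $\lesssim\sqrt N$ such members. Likewise, a core has at most $G^{1/2-\epsilon}$ of them. The bounds on leaf sizes follow. Parameters within one leaf differ by $O(\log G)$, so these counts bound the bias part of $r$ as claimed.

Finally, let $L$ be the leaf and $L_k$ the true group. By honesty, given the partition, the noise part of $r$ is normal with variance

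$$\frac{|L\triangle L_k|}{(1-\pi)\,|L|\,|L_k|}.$$

This is $O(G^{-1-\epsilon})$ for the core type and $O(1/N)$ for the other types. W.o.p. all these normal variables are within $\log G$ standard deviations of zero. Q.E.D.

### 3.4 Extension to forests: attaining the bounds

Fix a level $j$ in group $k$. Let $\bar w_b$ be the normalized weights, let $N_b,x_b,r_b$ be the quantities above for tree $b$, and let $\bar\xi^b$ be the average of $\xi_l^b$ over the group. Then

$$\hat\theta_j-\bar Y_k=\sum_b\bar w_br_b-\frac1s\sum_b\bar w_b\bar\xi^b .$$

We have $E(B^{-1}\sum_b\bar\xi^b)^2=1/(BG_k)$, and $\max_b|\bar\xi^b|\lesssim G^{-1/2}$ w.o.p. Efficiency therefore follows if, uniformly in $j$ and $\theta$,

$$E\Big(\sum_b\bar w_br_b\Big)^2=o(1/G),\qquad E\sum_b|\bar w_b-1/B|\le G^{-\epsilon}. \tag{3.8}$$

In checking this we may restrict attention to any event of overwhelming probability. The reason is that the structure means in a leaf always lie within $O(\lambda)$ of each other, so all errors have fourth moments $\lesssim1$. In particular, we may assume that all $B$ trees are regular.

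**THEOREM 3.** *Under Assumptions 1 and 2, if $c>c_E(\beta)$, the equally weighted forest based on Algorithm 1, with suitable constants, is efficient.*

*Proof:* Take $\ell=1$, $t=T=0$, and $c_E(\beta)<d^2/2<c$. Then $\pi d^2>1+\pi$, so (3.6) holds. A level with $x_b\le d$ is of core type. Hence

$$\Big|\frac1B\sum_br_b\Big|\lesssim G^{-1/2-\epsilon}+\frac1B\sum_b\mathbf 1\{x_b>d\}.$$

Let $p(Y_j)=P(x_b>d\mid Y_j)$. By Lemma 1(a), the last average has second moment at most

$$Ep/B+2Ep^2+O(G^{-2}).$$

We have $Ep\le2G^{-d^2/(2+2s^2)}$. The term $Ep^2$ is the probability that $|Y_j-\theta_j+s\xi|$ exceeds $d\lambda$ for each of two independent standard normal values of $\xi$. In that event, half the sum or half the difference of the two deviations exceeds $d\lambda$ in absolute value. These have variances $1+s^2/2$ and $s^2/2$, so $Ep^2\le4G^{-d^2/(2+s^2)}$.

The second moment is therefore $O(G^{-1-\epsilon})$, which proves (3.8). Q.E.D.

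The weighted case rests on a deterministic calculation. In it, $y$ is the margin of the full-sample mean and $a(y)$ is the margin of the trees that supply most of the weight.

**LEMMA 4.** *Let $h,y^*,d,\Lambda$ be as in (3.1), and choose $t$ and $T$ as follows.*

| Case | Range | $t$ | $T$ |
|---|---|---|---|
| A | $s^2\le1,\ \ 0\le\gamma\le s^2$ | $h$ | $1+y^*+h$ |
| B | $s^2\le1,\ \ s^2<\gamma\le\gamma^*$ | $h+s^4/8$ | $1+y^*+h$ |
| C | $1<s^2<4,\ \ \gamma=0$ | $s^2/2$ | $1+y^*+h$ |
| D | $1<s^2<4,\ \ 9s^2/8\le\gamma\le\gamma^*$ | $3s^2/2$ | $3s^2/2$ |

*Then $0\le t\le T<d$, and the last three conditions in (3.6) hold with $\ell=\Lambda$. For $y\in[d-\sqrt{2\Lambda},d]$ and $p=1,2$, define*

$$a(y)=\max\{y,t,\min(y+h,T)\},\qquad D(y)=\frac{(a(y)-y)^2}{2s^2}+(T-a(y))_+,$$

$$I_p(y)=\min_{a\ge t}\Big\{\frac{(a+y)^2}{2s^2}+p(T-a)_+\Big\}.$$

*Then $(a(y)-y)^2\le2s^2\gamma$, and:*

1. *$F_2(y):=(d-y)^2/2+\gamma+I_2(y)-2D(y)\ge\Lambda$;*
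2. *$F_1(y):=(d-y)^2/2+2I_1(y)-2D(y)\ge\Lambda$;*
3. *$(d-y)^2/2-D(y)$ is bounded below by a positive constant on $y\le T$.*

*Proof:* By (3.2), $y\ge0$ throughout. Put $z=y-y^*$.

*Cases A, B, and C.* Here $h\le1$ and $d-T=3-h>(1+s^2)/2$. The inequality $\pi u^2/2\ge u-1/(2\pi)$ then gives the fourth condition in (3.6). The second is immediate. For the third, in Cases A and B,

$$(d+t)^2\ge(4+s^2)^2>(1+s^2)(9+3s^2)\ge(1+s^2)(\Lambda+T-t).$$

In Case C, $(d+t)^2-(1+s^2)(\Lambda+T-t)=7+s^2/2-s^4/4>0$.

In Cases A and C we have $y+h\ge t$. In Case C this follows from $(d-t)^2\ge2\Lambda$. Thus $a(y)-y\le h\le s\sqrt{2\gamma}$. In Case B, $a(y)-y\le9s^2/8<s\sqrt{2\gamma}$.

Set $u=(s^4/8-y)_+$ in Case B, and $u=0$ otherwise. Since $h=s^2$ in Case B,

$$D(y)\le\frac{h^2+u^2}{2s^2}+(1-z)_+ .$$

We have $T+y=2s^2+1+z$. Replacing $(T-a)_+$ by $T-a$ and minimizing gives

$$I_2\ge2s^2+2+2z,\qquad2I_1\ge3s^2+2+2z+(t+y-s^2)_+^2/s^2 .$$

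Since $d-y=4-z$, it follows that

$$F_2\ge\Lambda+\frac{z^2}2-2(z-1)_+-\frac{u^2}{s^2},$$

$$F_1\ge\Lambda+s^2-\gamma+\frac{z^2}2-2(z-1)_++\frac{(t+y-s^2)_+^2-u^2}{s^2}.$$

We always have $z^2/2\ge2(z-1)_+$. This proves parts 1 and 2 in Cases A and C.

In Case B, $y^*=s^2/2$. If $u>0$, then $-z\ge4u/s^2$, so $z^2/2\ge u^2/s^2$ and part 1 holds. The last fraction in the bound for $F_1$ is at least $yy^*$. Hence

$$F_1\ge8+2s^2+\frac{s^4}8+\frac{y^2}2-2(y-1)_+\ge\frac{d^2}2\ge\Lambda .$$

For part 3, $y\le T$ implies $z\le2$. Then $(4-z)^2/2-(1-z)_+\ge2$, whereas $(h^2+u^2)/(2s^2)<1$.

*Case D.* Here $d=4+s^2/2<6$ and $t=T<d$. Also $(d+t)^2\ge18(1+s^2)>(1+s^2)\Lambda$. This gives the conditions in (3.6).

Next, $(a(y)-y)^2\le t^2\le2s^2\gamma$. We have $D=(t-y)_+^2/(2s^2)$ and $I_1=I_2=(t+y)^2/(2s^2)$. Dropping the positive part in $D$ and expanding gives

$$F_2\ge\Lambda+\frac{(s^2-1)z^2}{2s^2}\ge\Lambda,\qquad F_1\ge\frac{(d-y)^2}2+6y\ge\frac{d^2}2\ge\Lambda .$$

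Finally, $(d-y)^2/2-D\ge(d-t)^2/2$ for $y\le t$. Q.E.D.

**THEOREM 4.** *Let Assumptions 1 and 2 hold. Suppose that $\pi\ge1/2$, or that $1/5<\pi<1/2$ and $\beta\in\{0\}\cup[\beta^*,\infty)$. If $c>c_W(\beta)$, the inverse-variance weighted forest based on Algorithm 1, with suitable constants, is efficient.*

*Proof:* If $\beta=0$, take $\gamma=0$. Otherwise take $\gamma$ slightly below the solution of $\gamma/\Lambda=\min\{\beta,\beta^*\}$. By (3.2), we can do this so that $d^2<2c\Lambda$ and one of the cases of Lemma 4 applies. Take $t$ and $T$ from that lemma.

Now choose $\ell<\Lambda$ so close to $\Lambda$ that (3.6) holds and $\beta\ell\ge\gamma$. Then $G=e^{\ell\lambda^2}$ and $B\ge e^{\lambda^2(\gamma-o(1))}$. Finally choose $\eta$ small, with $2\eta<\Lambda-\ell$.

Put $y=d-|Y_j-\theta_j|/\lambda$. Its density is $\lesssim e^{-\lambda^2(d-y)^2/2}$. The event $y<d-\sqrt{2\Lambda}$ has probability $O(G^{-1-\epsilon})$ and can be ignored, since all $|r_b|\lesssim1$.

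*Step 1: the total weight.* We claim that w.o.p. $W=\sum_bN_b$ satisfies

$$W\ge\frac{BG}8\,e^{-\lambda^2(D(y)+\eta)},\qquad\text{and}\qquad W\ge\frac{BG}8\ \text{ if }y\ge T. \tag{3.9}$$

Condition on the data and put $u=(a(y)-y)/s$. Orient $\xi_j^b$ so that positive values move $A_j^b$ toward $\theta_j$. Call a tree *useful* if it is regular, it does not move $j$, and $|\xi_j^b/\lambda-u|\le2\eta$.

In a useful tree $x_b\le d-a(y)+2s\eta$. By Lemma 3 its margin is at least $a(y)$, so

$$N_b\ge\frac G4\,e^{-\lambda^2((T-a(y))_++\eta)},$$

and $N_b\ge G/4$ if $y\ge T$. It remains to find $\frac B2e^{-\lambda^2u^2/2}$ useful trees.

By Markov's inequality, w.o.p. the conditional probability of an irregular tree is smaller than every fixed power of $1/G$. Now use Lemma 1(b), together with the bound on moves in Lemma 3.

If $u\le\eta$, a tree is useful with conditional probability at least $1-G^{-\epsilon}$. The probability that half the trees are not useful is at most $(4G^{-\epsilon})^{B/2}$. This is smaller than every fixed power of $1/G$, because $B\to\infty$.

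If $u>\eta$, subtract the tail at $u+\eta$ from the tail at $u-\eta/2$. This shows that a tree is useful with conditional probability at least $e^{-\lambda^2(u^2/2-\eta^2/4)}$. Since $u^2/2\le\gamma$, the expected number of useful trees is at least $G^\epsilon$. A binomial tail bound completes the proof of (3.9).

*Step 2: core and small types.* Trees of core type contribute at most $G^{-1/2-\epsilon}$ to $|\sum_b\bar w_br_b|$. If $j$ is of small type in $n_s$ trees, then by Cauchy–Schwarz their squared contribution is

$$\lesssim\Big(\sum_{\text{small}}\sqrt{N_b}\Big)^2\Big/W^2\le n_s/W .$$

On $y\ge T$, this has expectation $O(G^{-1-\epsilon})$ by (3.9) and Lemma 3. On $y<T$, it is at most $8G^{-1}e^{\lambda^2(D(y)+\eta)}$. Integrating against the density of $y$ and using part 3 of Lemma 4 again gives $O(G^{-1-\epsilon})$, for small $\eta$.

*Step 3: foreign type.* These trees contribute $\lesssim G\sum_bg(x_b)/W$. To have $x_b=d+a$, the splitting noise must satisfy $s|\xi_j^b|\ge(a+y)\lambda$. Gaussian integration thus gives, uniformly in $y$,

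$$E[g(x_b)^p\mid Y_j]\le e^{-\lambda^2(I_p(y)-o(1))},\qquad p=1,2 .$$

By Lemma 1(a),

$$E\Big[\Big(\frac1B\sum_bg(x_b)\Big)^2\,\Big|\,Y_j\Big]\le e^{-\lambda^2(\min\{\gamma+I_2(y),\,2I_1(y)\}-o(1))}.$$

Replace $W$ by its lower bound in (3.9), which depends only on $Y_j$, and integrate over $y$. By parts 1 and 2 of Lemma 4, the expected squared contribution is at most $e^{-\lambda^2(\Lambda-2\eta-o(1))}=O(G^{-1-\epsilon})$. This proves the first half of (3.8).

*Step 4: the weights are usually almost equal.* On $y\ge T$,

$$\sum_b|\bar w_b-1/B|\le\frac2W\sum_b|N_b-G_k|\le\frac{16}{BG}\sum_b|N_b-G_k| .$$

The right side has expectation at most $G^{-\epsilon}$ by Lemma 3. The left side never exceeds two, and $P(y<T)\le G^{-\epsilon}$. This proves the second half of (3.8). Q.E.D.

## 4 Conclusion

For normal means with a many-level categorical covariate, we have determined when an honest forest can match the oracle. Equal weights leave a cost that no splitting rule and no number of trees can remove. Inverse-variance weights remove it entirely when $\pi>1/5$, provided that trees put doubtful levels in small leaves. The number of trees required is $G^{\beta^*+o(1)}$, where $\beta^*=(1-\pi)/(1+7\pi)$. When $\pi\ge1/2$, these weights attain the best threshold of all weightings in our class at every forest size.

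Three questions remain. We have not determined the weighted threshold for $\pi\le1/5$, or for $0<\beta<\beta^*$ when $1/5<\pi<1/2$; in those ranges we prove only the lower bound. Our splitting rule is tuned using $G$, $B$, and a lower bound on the separation, and we do not claim that NNR's greedy rule attains the thresholds. Finally, the attainment results use normal errors and a linear moment. Extending them to general moment functions would require further work.
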